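\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,enumerate}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{frag}{Question}[section]
\numberwithin{equation}{section}

\newcommand\NN{\mathbb{N}}
\newcommand\RR{\mathbb{R}}
\newcommand\DD{\mathbb{D}}
\newcommand\EE{\mathbb{E}}
\newcommand\A{\mathcal{A}}
\newcommand\HH{\mathcal{H}}
\newcommand\X{\mathcal{X}}
\newcommand\Z{\mathcal{Z}}
\newcommand\R{\mathcal{R}}
\newcommand\ul[1]{\underline{#1}}
\newcommand\Sig[1]{\boldsymbol{\Sigma}^1_{#1}}
\newcommand\Pii[1]{\boldsymbol{\Pi}^1_{#1}}
\newcommand\Del[1]{\boldsymbol{\Delta}^1_{#1}}
\DeclareMathOperator{\er}{er}
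\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\vc}{vc}

\title{\Large\textbf{The Fundamental Theorem of Statistical Learning\\
Is Equivalent to a Measurability Axiom}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The known proofs that hypothesis spaces of finite VC dimension are agnostically PAC learnable assume some measurability. We show that the conclusion implies measurability in turn. Over ZF+DC, the following are equivalent: all sets of reals are Lebesgue measurable; every class of Borel sets of finite VC dimension has the uniform convergence property; every such class is agnostically PAC learnable by a possibly improper learner. Each statement is therefore equiconsistent with an inaccessible cardinal. For proper learners, the theorem is equivalent to measurability together with uniformization. Behind these results is a criterion for any pointclass with mild closure properties: the Fundamental Theorem holds for the hypothesis spaces described in the pointclass if and only if no two disjoint members of it both have full outer measure. In ZFC it follows that the theorem for coanalytic parameter sets is equivalent to the measurability of all $\Sig2$ sets, and that it holds in an expansion of $(\RR,+,\cdot,\mathbb Z)$ exactly if all definable sets are measurable. The main tool converts an arbitrary non-measurable set into a non-learnable space of pairwise disjoint finite sets.

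\medskip\noindent
\emph{Math Subject Classification (2020):} 68Q32, 28A05, 03E15, 03E25, 03E35.\\
\emph{Key Words:} PAC Learning, VC Dimension, Uniform Convergence, Lebesgue Measurability, Projective Sets, Inaccessible Cardinal.
\end{abstract}

\tableofcontents

\section{Introduction}

In 1971, Vapnik and Chervonenkis~\cite{VC} proved that relative frequencies converge to probabilities uniformly over any class of events of finite VC dimension. After Valiant~\cite{Valiant} had formalized learning from random examples as \emph{PAC learning}, Blumer, Ehrenfeucht, Haussler and Warmuth~\cite{Blumer} showed that finite VC dimension characterizes learnability. This is the \emph{Fundamental Theorem of Statistical Learning}. Both results carry a proviso. Their proofs treat suprema over the whole class as random variables, and these suprema need not be measurable even if every member of the class is a Borel set. One therefore assumes the class to be \emph{well-behaved}~\cite{Blumer}, \emph{permissible} (Pollard~\cite{Pollard}) or \emph{image admissible Suslin} (Dudley~\cite{Dudley}). Krapp and Wirth~\cite{KW} set out to isolate the minimal requirements for the agnostic model, with a view to hypothesis spaces definable in first-order structures. They arrive at the measurability of two suprema, and they ask whether learnability can fail without it (see \cite[Question~5.1]{KW}). Gupta~\cite{Gupta} has since pointed out that the symmetrization step needs measurability only with respect to the completed product measure.

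Several counterexamples are known. Under the Continuum Hypothesis, Durst and Dudley~\cite{DD} found a class of VC dimension one without uniform convergence. It is adapted in \cite[Appendix~A1]{Blumer} to give a consistent learning function that is not PAC. Recently, de~Arruda Campos, Fernandes and de~Oliveira Rodrigues~\cite{CFR} obtained such a learning function for a class of Borel sets in ZFC. In the other direction, Pestov~\cite{Pestov} proved from Martin's Axiom that in the realizable model \emph{some} learning function succeeds for any Borel class of finite VC dimension. For an individual class and a fixed distribution, Talagrand~\cite{Talagrand87} characterized uniform convergence in terms of outer measures.

These results leave open how much measurability the Fundamental Theorem requires. Non-measurable suprema can be harmless. For example, the singletons of the points of a non-measurable set form a class that is not well-behaved, but uniform convergence holds for it, as it does for the class of all singletons. It is thus conceivable that actual failures depend on strong forms of the Axiom of Choice, and that the theorem survives in the presence of many non-measurable sets.

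In this article, we show that \emph{every} non-measurable set produces a failure, and we determine the exact strength of the theorem. Our base theory is ZF together with the Axiom of Dependent Choices (DC). Suppose that all measurability assumptions are deleted, except that each hypothesis is a Borel set. Then uniform convergence for all spaces of finite VC dimension is equivalent to the Lebesgue measurability of all sets of reals, and so is their agnostic learnability by improper learners (Theorem~\ref{thm:LM}). By the theorems of Solovay~\cite{Solovay} and Shelah~\cite{Shelah}, these statements are equiconsistent with an inaccessible cardinal. With proper learners, as in \cite{KW}, the Fundamental Theorem is equivalent to measurability together with uniformization (Theorem~\ref{thm:proper}). To our knowledge, measurability has not previously been derived from a statement about learnability.

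The equivalence also holds level by level, which makes it informative within ZFC. Our main theorem (Theorem~\ref{thm:main}) says that the Fundamental Theorem holds for the spaces described in a pointclass $\Gamma$ if and only if any two sets in $\Gamma$ of full outer measure intersect. For coanalytic parameter sets, just beyond the reach of the classical conditions, this is equivalent to the measurability of all $\Sig2$ sets. One level higher it requires an inaccessible cardinal (Theorem~\ref{thm:projective}). In an expansion of $(\RR,+,\cdot,\mathbb Z)$, all definable spaces of finite VC dimension are learnable if and only if all definable sets are measurable (Theorem~\ref{thm:structures}).

The new ingredient is a self-referential coding (Theorem~\ref{thm:blocks}). Given a non-measurable set $A$, we regard an instance as a sequence of reals and let it carry a message, namely the record of which of its terms lie in $A$. We consider the tuples of instances in which every member carries a complete description of the tuple. Distinct such tuples are disjoint, so they form a class of VC dimension one. Nevertheless, every set of positive measure contains one of them. The resulting family resembles Sierpi\'nski's plane set that meets every line in at most two points and is non-measurable~\cite{Sierpinski}, but no transfinite recursion is involved.

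The article is organized in the following way. Section~\ref{sec:prelim} fixes the learning framework and introduces pointclasses. Section~\ref{sec:main} states the main theorem and proves its implications one by one. Sections~\ref{sec:set} and~\ref{sec:model} draw the set-theoretic and model-theoretic consequences, and Section~\ref{sec:further} lists open questions. Appendix~\ref{sec:appendix} constructs a learner without the Axiom of Choice.

\section{Framework and Preliminaries}\label{sec:prelim}

\textbf{Unless stated otherwise, we argue in ZF+DC.} This theory suffices for the basic facts on Borel measures, among them Fubini's Theorem and inner regularity. We write $\NN=\{1,2,\dots\}$, $\NN_0=\NN\cup\{0\}$ and $[n]=\{1,\dots,n\}$. A \textbf{measure} is a Borel probability measure on a standard Borel space, and $\lambda$ is Lebesgue measure on $[0,1]$. We use the Isomorphism Theorem (Kechris~\cite[Theorem~17.41]{Kechris}): any measure without atoms is carried to $\lambda$ by a Borel isomorphism onto $[0,1]$.

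Let $\mu$ be a measure on $Y$ with outer measure $\mu^*$. A set $A\subseteq Y$ is \textbf{$\mu$--thick} if $\mu^*(A)=1$, that is, if $A$ meets every Borel set of positive measure. An \textbf{envelope} of $A$ is a Borel set $E\supseteq A$ with $\mu(E)=\mu^*(A)$. Every set has an envelope $E$, and it is thick for the conditional measure $\mu(\,\cdot\mid F)$ whenever $F\subseteq E$ is a Borel set of positive measure.

The \textbf{instance space} is $\X=[0,1]$; any other uncountable standard Borel space would serve equally well. The \textbf{sample space} is $\Z=\X\times\{0,1\}$, and a \textbf{distribution} is a measure on $\Z$. We identify subsets of $\X$ with their indicator functions. A \textbf{hypothesis space} is a non-empty set $\HH$ of Borel subsets of $\X$. Its \textbf{VC dimension} $\vc(\HH)$ is the supremum of the sizes of the finite sets $S\subseteq\X$ on which $\HH$ induces all $2^{|S|}$ subsets. If $\vc(\HH)\le d$, then by Sauer's Lemma~\cite{Sauer} the space $\HH$ induces at most $(|S|+1)^d$ subsets on any finite set $S$.

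For $g\subseteq\X$ and $z=(x,y)\in\Z$, let $\ell(g,z)=1$ if $g(x)\ne y$ and $\ell(g,z)=0$ otherwise. Given a distribution $\DD$ and $\ul z\in\Z^m$, the \textbf{true error} and the \textbf{sample error} of $g$ are
\[
\er_\DD(g)=\DD^*(\{z\mid \ell(g,z)=1\}),\qquad
\hat{\er}_{\ul z}(g)=\frac1m\sum_{i=1}^m\ell(g,z_i).
\]
We set $\opt_\DD(\HH)=\inf_{h\in\HH}\er_\DD(h)$ and, for $\ul z,\ul z'\in\Z^m$,
\[
U(\ul z)=\sup_{h\in\HH}|\er_\DD(h)-\hat{\er}_{\ul z}(h)|,\qquad
V(\ul z,\ul z')=\max_{h\in\HH}|\hat{\er}_{\ul z'}(h)-\hat{\er}_{\ul z}(h)|.
\]
Well-behavedness in the sense of \cite[Definition~3.2]{KW} asks that $U$ and $V$ be measurable. The next two definitions make no such demand.

\begin{defn}
A hypothesis space $\HH$ has the \textbf{uniform convergence property} if for any $\varepsilon,\delta\in(0,1)$ there is $m_0$ such that $(\DD^m)^*(\{U>\varepsilon\})\le\delta$ for all $m\ge m_0$ and all distributions $\DD$.
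\end{defn}

\begin{defn}\label{defn:PAC}
An \textbf{improper learning function} is any map $\A$ from $\bigcup_{m\in\NN}\Z^m$ to the power set of $\X$. It is \textbf{PAC} for $\HH$ if for any $\varepsilon,\delta\in(0,1)$ there is $m_0$ such that for all $m\ge m_0$ and all distributions $\DD$ there is a Borel set $C\subseteq\Z^m$ with $\DD^m(C)\ge1-\delta$ and
\[
\er_\DD(\A(\ul z))\le\opt_\DD(\HH)+\varepsilon\quad\text{for all }\ul z\in C.
\]
If such an $\A$ exists, then $\HH$ is \textbf{improperly PAC learnable}. A \textbf{learning function for $\HH$} is one with values in $\HH$. If some learning function for $\HH$ is PAC, then $\HH$ is \textbf{PAC learnable}. A learning function for $\HH$ is \textbf{sample error minimizing (SEM)} if $\A(\ul z)$ always minimizes $\hat{\er}_{\ul z}$ on $\HH$.
\end{defn}

PAC learnability is thus the agnostic notion of \cite[Definition~2.7]{KW}, taken with respect to all distributions. That it implies finite VC dimension is a finite counting argument (see \cite[Theorem~3.11]{KW}), so only the converse concerns us.

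We measure the complexity of a hypothesis space by that of its sets of \textbf{realizable samples}
\[
R_m(\HH)=\{\ul z\in\Z^m\mid \hat{\er}_{\ul z}(h)=0\text{ for some }h\in\HH\}.
\]

\begin{defn}
A \textbf{pointclass} $\Gamma$ assigns to each standard Borel space $Y$ a family $\Gamma(Y)$ of subsets of $Y$, such that $\Gamma$ contains all Borel sets and is closed under finite unions, finite intersections and preimages under Borel maps. It is \textbf{admissible} if, in addition,
\begin{enumerate}[(i)]
\item $A\in\Gamma(Y\times Y')$ implies $\{y\mid\exists y'\ (y,y')\in A\}\in\Gamma(Y)$, and
\item $A\in\Gamma(Y\times\NN_0)$ implies $\{y\mid\forall k\ (y,k)\in A\}\in\Gamma(Y)$.
\end{enumerate}
A hypothesis space $\HH$ is a \textbf{$\Gamma$--space} if $R_m(\HH)\in\Gamma(\Z^m)$ for all $m\in\NN$.
\end{defn}

\begin{exa}\label{exa:pointclass}
The pointclass of all sets is admissible, and so is each of the projective pointclasses $\Sig n$ (see \cite[\S\,37]{Kechris}). A \textbf{Borel family} $(F_w)_{w\in P}$ is the family of sections of a Borel set $F\subseteq P\times\X$, where $P$ is a standard Borel space. If $\Gamma$ is admissible and $\emptyset\ne W\in\Gamma(P)$, then $\{F_w\mid w\in W\}$ is a $\Gamma$--space by~(i).\hfill$\diamond$
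\end{exa}

\begin{defn}
A pointclass $\Gamma$ has the \textbf{intersection property} if any two $\lambda$--thick sets in $\Gamma([0,1])$ have a common point.
\end{defn}

\begin{lem}\label{lem:envelopes}
Let $\Gamma$ have the intersection property, let $\mu$ be a measure on $Y$, and let $A_1,\dots,A_k\in\Gamma(Y)$ have envelopes $E_1,\dots,E_k$. If $A_1\cap\dots\cap A_k=\emptyset$, then $\mu(E_1\cap\dots\cap E_k)=0$.
\end{lem}
\begin{proof}
Let $\nu$ be any measure on $Y$ and let $A,A'\in\Gamma(Y)$ be $\nu$--thick. Then $A\cap A'\neq\emptyset$. Indeed, if $\nu$ has an atom, then both sets contain it, and otherwise we apply the Isomorphism Theorem. For a Borel set $F$ with $\nu(F)>0$, the same argument applies to $A\cap F$, $A'\cap F$ and $\nu(\,\cdot\mid F)$. Hence $A\cap A'$ is $\nu$--thick. By induction, finite intersections of $\nu$--thick sets in $\Gamma(Y)$ are $\nu$--thick.

If $E=E_1\cap\dots\cap E_k$ had positive measure, then all $A_i$ would be thick for $\nu=\mu(\,\cdot\mid E)$, and they would have a common point.
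\end{proof}

\begin{lem}\label{lem:selfdual}
A pointclass $\Gamma$ that is closed under complements has the intersection property if and only if all sets in $\Gamma([0,1])$ are Lebesgue measurable. In this case, every set in $\Gamma$ is measurable for the completion of every measure.
\end{lem}
\begin{proof}
Measurable thick sets have measure one, so any two of them intersect. Conversely, assume the intersection property, let $\mu$ be a measure on $Y$ and let $A\in\Gamma(Y)$. By Lemma~\ref{lem:envelopes}, envelopes of $A$ and $Y\setminus A$ intersect in a null set. Thus $A$ differs from its envelope by a null set.
\end{proof}

\section{The Strength of the Fundamental Theorem}\label{sec:main}

\begin{thm}\label{thm:main}
Let $\Gamma$ be an admissible pointclass, and consider the following conditions:
\begin{enumerate}[(1)]
\item $\Gamma$ has the intersection property.
\item Any $\Gamma$--space of finite VC dimension has the uniform convergence property.
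\item For any $\Gamma$--space of finite VC dimension, any SEM learning function is PAC.
\item Any $\Gamma$--space of finite VC dimension is PAC learnable.
\item Any $\Gamma$--space of finite VC dimension is improperly PAC learnable.
\end{enumerate}
Then \textup{(1)}, \textup{(2)} and \textup{(3)} are equivalent, and \textup{(4)}$\Rightarrow$\textup{(5)}$\Rightarrow$\textup{(1)}. Under the Axiom of Choice, all five conditions are equivalent.
\end{thm}

\begin{rem}
The implications (1)$\Rightarrow$(2)$\Rightarrow$(3) hold for any pointclass and any standard Borel instance space. Admissibility is needed only for the implications leading back to (1), which are the heart of the theorem. The Axiom of Choice enters only in (3)$\Rightarrow$(4).\hfill$\diamond$
\end{rem}

\subsection*{(1)$\Rightarrow$(2)}

We follow the symmetrization argument of \cite{VC}. As in the work of Talagrand~\cite{Talagrand87}, we use the outer measure of the set of samples on which a given pattern occurs. The intersection property ensures that Sauer's Lemma survives the passage to outer measures.

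\begin{lem}\label{lem:V}
Let $\Gamma$ be a pointclass with the intersection property, and let $\HH$ be a $\Gamma$--space with $\vc(\HH)\le d<\infty$. Then for any distribution $\DD$, any $m\in\NN$ and any $\varepsilon>0$,
\[
(\DD^{2m})^*(\{V>\varepsilon\})\le 2(2m+1)^d\exp(-m\varepsilon^2/2).
\]
\end{lem}
\begin{proof}
For $\sigma\in\{0,1\}^{2m}$, set
\[
L_\sigma=\{\ul z\in\Z^{2m}\mid\exists h\in\HH\ \forall i\in[2m]\colon \ell(h,z_i)=\sigma_i\},
\qquad p(\sigma)=(\DD^{2m})^*(L_\sigma).
\]
The set $L_\sigma$ is the preimage of $R_{2m}(\HH)$ under the map that flips the labels at the positions $i$ with $\sigma_i=1$. Hence it lies in $\Gamma$. Let $E_\sigma$ be an envelope of $L_\sigma$, and let $M=(2m+1)^d$. By Sauer's Lemma, any $M+1$ of the sets $L_\sigma$ have empty intersection. By Lemma~\ref{lem:envelopes}, almost every point therefore lies in at most $M$ of the sets $E_\sigma$. Integration gives
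\begin{equation}\label{eq:sauer}
\sum_\sigma p(\sigma)\le M.
\end{equation}

Write $\Delta(\sigma)=\frac1m\big|\sum_{i=1}^m(\sigma_i-\sigma_{m+i})\big|$. Then $\{V>\varepsilon\}$ is the union of the sets $L_\sigma$ with $\Delta(\sigma)>\varepsilon$. Let $G$ be the group generated by the transpositions $(i\ \ m+i)$ for $i\in[m]$. Permuting coordinates preserves $\DD^{2m}$, so $p(\tau\sigma)=p(\sigma)$ for all $\tau\in G$. For fixed $\sigma$, Hoeffding's Inequality (see \cite[Appendix~B]{Pollard}) bounds the proportion of those $\tau\in G$ with $\Delta(\tau\sigma)>\varepsilon$ by $2\exp(-m\varepsilon^2/2)$. Averaging over $G$ and using \eqref{eq:sauer}, we obtain
\[
\sum_{\Delta(\sigma)>\varepsilon}p(\sigma)
=\sum_\sigma p(\sigma)\,\frac{|\{\tau\in G\mid\Delta(\tau\sigma)>\varepsilon\}|}{|G|}
\le 2M\exp(-m\varepsilon^2/2).\qedhere
\]
\end{proof}

\begin{prop}\label{prop:UCP}
Under the assumptions of Lemma~\ref{lem:V}, if $m\varepsilon^2\ge2$, then
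\[
(\DD^m)^*(\{U>\varepsilon\})\le4(2m+1)^d\exp(-m\varepsilon^2/8).
\]
In particular, $\HH$ has the uniform convergence property.
\end{prop}
\begin{proof}
Let $E\subseteq\Z^m\times\Z^m$ be an envelope of $\{V>\varepsilon/2\}$. Suppose that $U(\ul z)>\varepsilon$, and pick $h\in\HH$ with $|\er_\DD(h)-\hat{\er}_{\ul z}(h)|>\varepsilon$. By Chebyshev's Inequality, the set of all $\ul z'$ with $|\er_\DD(h)-\hat{\er}_{\ul z'}(h)|\le\varepsilon/2$ has measure at least $1-1/(m\varepsilon^2)\ge1/2$. It is contained in the section $E_{\ul z}$. Thus $\{U>\varepsilon\}$ is contained in the Borel set $\{\ul z\mid\DD^m(E_{\ul z})\ge1/2\}$. By Fubini's Theorem, this set has measure at most $2\,\DD^{2m}(E)$, and Lemma~\ref{lem:V} yields the bound.
\end{proof}

\subsection*{(2)$\Rightarrow$(3)$\Rightarrow$(4)$\Rightarrow$(5)}

These steps are standard. If $\A$ is SEM and $U(\ul z)\le\varepsilon/2$, then for any $h\in\HH$,
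\[
\er_\DD(\A(\ul z))\le\hat{\er}_{\ul z}(\A(\ul z))+\tfrac\varepsilon2
\le\hat{\er}_{\ul z}(h)+\tfrac\varepsilon2\le\er_\DD(h)+\varepsilon.
\]
Taking for $C$ the complement of an envelope of $\{U>\varepsilon/2\}$ proves (2)$\Rightarrow$(3). The sample error takes finitely many values, so under the Axiom of Choice every hypothesis space has an SEM learning function. This gives (3)$\Rightarrow$(4), and (4)$\Rightarrow$(5) is trivial.

\subsection*{(3)$\Rightarrow$(1) and (5)$\Rightarrow$(1)}

Let $P=\bigsqcup_{n\in\NN}\X^n$. The \textbf{block} of $w=(w_1,\dots,w_n)\in P$ is the finite set $B(w)=\{w_1,\dots,w_n\}$. The blocks form a Borel family.

\begin{thm}\label{thm:blocks}
Let $A_0,A_1\subseteq[0,1]$ be disjoint $\lambda$--thick sets. Then there is a set $W\subseteq P$ with the following properties:
\begin{enumerate}[(a)]
\item $B(w)\cap B(w')=\emptyset$ for any distinct $w,w'\in W$.
\item $W\cap\X^n$ is $\lambda^n$--thick for any $n\in\NN$.
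\item $W\in\Gamma(P)$ for any admissible pointclass $\Gamma$ containing $A_0$ and $A_1$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\Omega=[0,1]^{\NN_0}$, with the product topology and the product measure $\nu=\lambda^{\NN_0}$. By the Isomorphism Theorem, it suffices to carry out the construction with $(\Omega,\nu)$ in place of $(\X,\lambda)$. A tuple $w\in\Omega^n$ is then an array of reals $w_{i,k}$ with $i\in[n]$ and $k\in\NN_0$. We call $k$ the \emph{level} of the entry $w_{i,k}$.

We first encode tuples by binary sequences, with a delay. Fix a Borel injection $\beta\colon[0,1]\to\{0,1\}^{\NN_0}$, and write $\beta_j(t)$ for the $j$--th bit of $\beta(t)$. Fix an enumeration $(l_s,j_s)_{s\in\NN_0}$ of $\NN_0^2$ with $l_s\le s$ for all $s$. For $w\in\Omega^n$, let $c(w)=(c_k(w))_{k\in\NN_0}$ be the concatenation of the word $0^n1$ and the words
\[
\beta_{j_s}(w_{1,l_s})\ \dots\ \beta_{j_s}(w_{n,l_s})\qquad(s=0,1,2,\dots).
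\]
The Borel map $c$ is injective on $\bigsqcup_n\Omega^n$, because $c(w)$ displays $n$ and every bit of every entry of $w$. The word with index $s$ begins at position $n+1+ns>l_s$. Hence:
\begin{equation}\label{eq:delay}
\text{for fixed $n$, the bit $c_k(w)$ depends only on entries of level less than $k$.}
\end{equation}
Now define
\begin{equation}\label{eq:W}
W=\bigcup_{n\in\NN}\big\{w\in\Omega^n\ \big|\ w_{i,k}\in A_{c_k(w)}\text{ for all $i\in[n]$ and all $k\in\NN_0$}\big\}.
\end{equation}

(a) Let $w,w'\in W$ have a common member $w_i=w'_{i'}$. For each $k$, the real $w_{i,k}$ lies in both $A_{c_k(w)}$ and $A_{c_k(w')}$. Since $A_0\cap A_1=\emptyset$, we get $c(w)=c(w')$, and thus $w=w'$.

(b) By inner regularity, it suffices to show that $W$ meets every compact set $K\subseteq\Omega^n$ of positive measure. List the positions $(i,k)$ level by level, in the order $(1,0),\dots,(n,0),(1,1),\dots$. This identifies $\Omega^n$ with a countable power of $[0,1]$ carrying the product measure. Call a finite sequence $u$ of reals in $[0,1]$ \emph{good} if the section
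\[
K_u=\{v\mid u^\frown v\in K\}
\]
has positive measure. The empty sequence is good. If $u$ is good, then by Fubini's Theorem the Borel set $\{t\in[0,1]\mid u^\frown t\text{ is good}\}$ has positive measure. It therefore meets both $A_0$ and $A_1$.

We choose the entries of $w$ one at a time, keeping the chosen sequence good. When the position $(i,k)$ is reached, all entries of level less than $k$ have been chosen. By \eqref{eq:delay}, they determine the bit $b=c_k(w)$, whatever the later choices are. By the previous paragraph, we can choose $w_{i,k}\in A_b$ such that the extended sequence is good. Thus DC yields a point $w\in W$ all of whose finite initial segments are good. In particular, each of these segments extends to a point of $K$. Since $K$ is closed, $w\in K$.

(c) For $w\in\Omega^n$, membership in $W$ says that for all $i$ and $k$, either $i\notin[n]$, or $c_k(w)=0$ and $w_{i,k}\in A_0$, or $c_k(w)=1$ and $w_{i,k}\in A_1$. This condition is built from Borel sets and Borel preimages of $A_0$ and $A_1$ by finite unions, finite intersections and universal quantifiers over $\NN_0$.
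\end{proof}

For the remainder of this section, fix $W$ as in Theorem~\ref{thm:blocks}. The next lemma shows that a learner cannot reliably distinguish Lebesgue measure from the uniform distributions on the blocks. Given a distribution $\rho$ and $w\in\X^n$, set
\begin{equation}\label{eq:mixtures}
\DD=\frac23\,(\lambda\otimes\delta_1)+\frac13\,\rho,\qquad
\DD_w=\frac2{3n}\sum_{i=1}^n\delta_{(w_i,1)}+\frac13\,\rho,
\end{equation}
where $\delta_a$ denotes the Dirac measure at $a$.

\begin{lem}\label{lem:confusion}
Let $\A$ be an improper learning function that is PAC for a hypothesis space $\HH$. Let $\rho$ be a distribution, let $\varepsilon\in(0,1)$ and let $N\subseteq\X$ be finite. Then there are $w\in W$ with $B(w)\cap N=\emptyset$ and a value $g$ of $\A$ such that
\[
\er_\DD(g)\le\opt_\DD(\HH)+\varepsilon\quad\text{and}\quad
\er_{\DD_w}(g)\le\opt_{\DD_w}(\HH)+\varepsilon.
\]
\end{lem}
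\begin{proof}
Let $m$ be the number $m_0$ that Definition~\ref{defn:PAC} provides for $\varepsilon$ and $\delta=1/4$. Let $C\subseteq\Z^m$ be a Borel set as in that definition for $\DD$, so that $\DD^m(C)\ge3/4$. Set $n=4m^2$.

Draw $w$ according to $\lambda^n$ and, independently, draw $I_1,\dots,I_m$ independently and uniformly from $[n]$. For each $j\in[m]$ independently, let $z_j=(w_{I_j},1)$ with probability $2/3$, and otherwise draw $z_j$ according to $\rho$. Conditionally on $w$, the sample $\ul z$ has law $\DD_w^m$. On the other hand, the indices $I_j$ are pairwise distinct with probability at least $1-m^2/n=3/4$, and conditionally on this event $\ul z$ has law $\DD^m$. Therefore,
\[
\int\DD_w^m(C)\,\mathrm d\lambda^n(w)\ge\frac34\cdot\frac34>\frac12.
\]
The integrand is a Borel function of $w$. Hence the set of all $w\in\X^n$ with $\DD_w^m(C)>1/2$ and $B(w)\cap N=\emptyset$ is a Borel set of positive measure. By Theorem~\ref{thm:blocks}\,(b), it contains some $w\in W$.

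Let $C'\subseteq\Z^m$ be a Borel set as in Definition~\ref{defn:PAC} for $\DD_w$. Since $\DD_w^m(C')\ge3/4$, there is $\ul z\in C\cap C'$. Then $g=\A(\ul z)$ satisfies both inequalities.
\end{proof}

\begin{thm}\label{thm:failure}
Let $\HH_1=\{B(w)\mid w\in W\}$ and $\HH_2=\HH_1\cup\{\emptyset,\X\}$. Then $\vc(\HH_1)\le1$ and $\vc(\HH_2)\le2$, and the following hold:
\begin{enumerate}[(a)]
\item $\HH_1$ does not have the uniform convergence property.
\item $\HH_1$ is not PAC learnable.
\item $\HH_2$ has an SEM learning function that is not PAC, even for a distribution $\DD$ with $\opt_\DD(\HH_2)=0$.
\item $\HH_2$ is not improperly PAC learnable.
\end{enumerate}
\end{thm}
\begin{proof}
Every point lies in at most one member of $\HH_1$. Hence $\HH_1$ cannot induce both $\{a\}$ and $\{a,b\}$ on a two-element set $\{a,b\}$. Likewise, $\HH_2$ cannot induce both $\{a,b\}$ and $\{a,c\}$ on a three-element set $\{a,b,c\}$. This proves the bounds on the VC dimensions.

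(a) For the distribution $\DD=\lambda\otimes\delta_1$, every member of $\HH_1$ has true error $1$. The set
\[
T_m=\{((w_1,1),\dots,(w_m,1))\mid w\in W\cap\X^m\}
\]
is $\DD^m$--thick. On the sample in $T_m$ given by $w$, the hypothesis $B(w)$ has sample error $0$. Thus $\{U=1\}$ has outer measure $1$ for every $m$.

(b) Suppose that a learning function for $\HH_1$ is PAC. Fix $B_0\in\HH_1$ and $a\in B_0$. Apply Lemma~\ref{lem:confusion} with $\rho=\delta_{(a,1)}$, $\varepsilon=1/4$ and $N=B_0$, to obtain $w\in W$ and $g\in\HH_1$. With $\DD$ as in \eqref{eq:mixtures}, we have $\er_\DD(B_0)=2/3$, and all other members of $\HH_1$ have true error $1$. Hence $g=B_0$. However, $\er_{\DD_w}(B_0)=2/3$ and $\er_{\DD_w}(B(w))=1/3$, contradicting the second inequality of the lemma.

(c) Given a sample with instances $x_1,\dots,x_m$, list the members of $\HH_1$ containing $x_1,\dots,x_m$ in this order, as far as they exist, and append $\emptyset$ and $\X$. Return the first entry of least sample error. No choice is involved. The function is SEM, since every unlisted hypothesis agrees with $\emptyset$ on the sample. For $\DD=\lambda\otimes\delta_1$ we have $\er_\DD(\X)=0$. On the thick set $T_m$, however, the function returns a block, which has true error $1$.

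(d) Suppose that an improper learning function is PAC for $\HH_2$. Apply Lemma~\ref{lem:confusion} with $\rho=\lambda\otimes\delta_0$, $\varepsilon=1/10$ and $N=\emptyset$, to obtain $w\in W$ and $g\subseteq\X$. With $\DD$ as in \eqref{eq:mixtures}, we have $\er_\DD(\X)=1/3$ and $\er_{\DD_w}(B(w))=0$. Consequently,
\[
\tfrac23\,\lambda^*(\X\setminus g)\le\er_\DD(g)\le\tfrac13+\tfrac1{10}
\quad\text{and}\quad
\tfrac13\,\lambda^*(g)\le\er_{\DD_w}(g)\le\tfrac1{10}.
\]
This gives $1\le\lambda^*(\X\setminus g)+\lambda^*(g)\le\frac{13}{20}+\frac6{20}$, a contradiction.
\end{proof}

Suppose now that an admissible pointclass $\Gamma$ lacks the intersection property. Then Theorem~\ref{thm:blocks} yields a set $W\in\Gamma(P)$. By Example~\ref{exa:pointclass}, $\HH_1$ is a $\Gamma$--space. So is $\HH_2$, since $R_m(\HH_2)$ is the union of $R_m(\HH_1)$ and a Borel set. By Theorem~\ref{thm:failure}, conditions (3) and (5) fail. This completes the proof of Theorem~\ref{thm:main}.

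\begin{rem}
Under the Axiom of Choice there is a non-measurable set, so $\HH_1$ exists by Lemma~\ref{lem:selfdual}. This answers \cite[Question~5.1]{KW} affirmatively. Note also that in conditions (4) and (5) the agnostic model cannot be replaced by the realizable one. By Pestov's theorem~\cite{Pestov}, the realizable versions hold for the pointclass of all sets under Martin's Axiom, while (1) fails.\hfill$\diamond$
\end{rem}

\section{Connections to Set Theory}\label{sec:set}

We first take for $\Gamma$ the pointclass of all sets. Every hypothesis space is then a $\Gamma$--space.

\begin{thm}\label{thm:LM}
Over \textup{ZF+DC}, the following statements are equivalent:
\begin{enumerate}[(1)]
\item Every set of reals is Lebesgue measurable.
\item Any hypothesis space of finite VC dimension has the uniform convergence property.
\item For any hypothesis space of finite VC dimension, any SEM learning function is PAC.
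\item Any hypothesis space of finite VC dimension is improperly PAC learnable.
\end{enumerate}
Together with \textup{ZF+DC}, each of them is equiconsistent with \textup{ZFC} plus the existence of an inaccessible cardinal.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:selfdual} and Theorem~\ref{thm:main}, the first three statements are equivalent and follow from the fourth. Proposition~\ref{prop:improper} shows that (1) implies (4). Solovay~\cite{Solovay} constructed a model of ZF+DC and (1) from an inaccessible cardinal. Shelah~\cite{Shelah} proved in ZF+DC that (1) makes $\omega_1$ inaccessible in $L$.
\end{proof}

A proper learner has to select hypotheses, and this is a choice principle in its own right. \textbf{Uniformization} is the statement that any relation $Q\subseteq[0,1]^2$ contains the graph of a function with the same domain as $Q$.

\begin{thm}\label{thm:proper}
Over \textup{ZF+DC}, the following statements are equivalent:
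\begin{enumerate}[(1)]
\item Any hypothesis space of finite VC dimension is PAC learnable.
\item Any hypothesis space of VC dimension at most one that consists of finite sets is PAC learnable.
\item Every set of reals is Lebesgue measurable, and Uniformization holds.
\end{enumerate}
\end{thm}
\begin{proof}
Clearly (1) implies (2). Assume (2). Lemma~\ref{lem:selfdual}, Theorem~\ref{thm:blocks} and Theorem~\ref{thm:failure}\,(b) show that every set of reals is measurable. To prove Uniformization, let $\emptyset\ne Q\subseteq[0,1]^2$. Fix injections $\iota\colon[0,1]\to\X$ and $\kappa\colon[0,1]^2\to\X$ with disjoint ranges, and set
\[
\HH=\big\{\{\iota(s),\kappa(s,t)\}\ \big|\ (s,t)\in Q\big\}.
\]
A two-element set on which $\HH$ induces all subsets would have to be a member $\{\iota(s),\kappa(s,t)\}$ of $\HH$. But every hypothesis containing $\kappa(s,t)$ contains $\iota(s)$. Hence $\vc(\HH)\le1$, and there is a PAC learning function $\A$ for $\HH$. Let $m$ be its number $m_0$ for $\varepsilon=\delta=1/2$. For $s$ in the domain of $Q$, the distribution $\DD=\delta_{(\iota(s),1)}$ satisfies $\opt_\DD(\HH)=0$. Thus, on the sample consisting of $m$ copies of $(\iota(s),1)$, the function $\A$ returns a hypothesis containing $\iota(s)$. This hypothesis is $\{\iota(s),\kappa(s,f(s))\}$ for a unique $f(s)$, and $f$ uniformizes $Q$.

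Assume (3), and let $\HH$ have finite VC dimension. By DC, every Borel set is coded by a real. Relate a sample $\ul z$ to each code of each minimizer of $\hat{\er}_{\ul z}$ on $\HH$. Samples can be coded by reals as well, so Uniformization yields an SEM learning function for $\HH$. It is PAC by Theorem~\ref{thm:LM}.
\end{proof}

\begin{rem}\label{rem:ADR}
The statements of Theorem~\ref{thm:proper} hold under the axiom $\mathrm{AD}_\RR$ of determinacy for games on the reals. Indeed, determinacy implies measurability (Mycielski and \'Swierczkowski~\cite{MS}), and a uniformizing function is a winning strategy in a game with two moves.

They fail whenever every set of reals is ordinal definable from a real, for instance in $L(\RR)$. To see this, we recall a well-known argument, usually attributed to Solovay. Consider the relation ``$t$ is not ordinal definable from $s$''. If some $s$ is not in its domain, then the reals can be well-ordered, and there is a non-measurable set. Otherwise, a uniformizing function $f$ would be ordinal definable from some $s$, and then so would be $f(s)$.\hfill$\diamond$
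\end{rem}

\textbf{From here until the end of Section~\ref{sec:model}, we argue in ZFC.} For $n\in\NN$, let $\mathrm{FT}_n$ be the following statement: for any Borel family $(F_w)$ and any non-empty $\Pii n$ set $W$ of parameters, the space $\{F_w\mid w\in W\}$ is PAC learnable if it has finite VC dimension. The corresponding statement for analytic parameter sets is classical (see \cite{Dudley,Pollard}), so $\mathrm{FT}_1$ is the first case not covered by the usual assumptions.

\begin{thm}\label{thm:projective}
For any $n\in\NN$, the statement $\mathrm{FT}_n$ holds if and only if $\Sig{n+1}$ has the intersection property. Moreover:
\begin{enumerate}[(a)]
\item $\mathrm{FT}_1$ holds if and only if all $\Sig2$ sets are Lebesgue measurable. In particular, it is independent of \textup{ZFC}.
\item $\mathrm{FT}_2$ implies that $\omega_1$ is inaccessible in $L$. It is equiconsistent with an inaccessible cardinal.
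\item $\mathrm{FT}_n$ holds for all $n$ if and only if all projective sets are Lebesgue measurable.
\end{enumerate}
\end{thm}
\begin{proof}
The spaces in $\mathrm{FT}_n$ are $\Sig{n+1}$--spaces, so the intersection property implies $\mathrm{FT}_n$ by Theorem~\ref{thm:main}. If it fails, then the parameter set $W$ of the space $\HH_1$ in Theorem~\ref{thm:failure} can be taken in $\Sig{n+1}$. Thus $W$ is the projection of a $\Pii n$ set. Using the latter as parameter set and ignoring the additional coordinate, we see that $\HH_1$ refutes $\mathrm{FT}_n$. Part (c) now follows from Lemma~\ref{lem:selfdual}, applied to the pointclass of projective sets.

(a) Measurability implies the intersection property. Conversely, assume that $\Sig2$ has the intersection property, and let $S\subseteq[0,1]$ be $\Sig2$. By Kond\^o's Theorem (see \cite[Theorem~36.14]{Kechris}), $S$ is the domain of a function $g\colon S\to\{0,1\}^{\NN}$ whose graph $G$ is coanalytic. For each $k$, the sets
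\[
S_{k,b}=\{x\in S\mid g(x)(k)=b\}\qquad(b=0,1)
\]
are disjoint and $\Sig2$. By Lemma~\ref{lem:envelopes}, their envelopes $E_{k,0}$ and $E_{k,1}$ intersect in a null set. Define a Borel map $f\colon[0,1]\to\{0,1\}^\NN$ by letting $f(x)(k)=1$ if and only if $x\in E_{k,1}$. Then $f(x)=g(x)$ for all $x\in S$ outside the null set $\bigcup_k(E_{k,0}\cap E_{k,1})$. Hence $S$ differs by a null set from its subset $\{x\mid(x,f(x))\in G\}$. This subset is coanalytic and therefore measurable.

As for independence, there is a non-measurable $\Sig2$ set in $L$, while all $\Sig2$ sets are measurable under Martin's Axiom and $2^{\aleph_0}>\aleph_1$ (see Jech~\cite[Chapters~25 and~26]{Jech}).

(b) Assume $\mathrm{FT}_2$. By (a), all $\Sig2$ sets are measurable. Raisonnier~\cite{Raisonnier} showed that if this is so and $\omega_1^{L[a]}=\omega_1$ for some real $a$, then there is a rapid $\Sig3$ filter $\mathcal F$ on $\NN$. A rapid filter contains all cofinite sets, and it is non-measurable for the coin-tossing measure on $\{0,1\}^\NN$ (Talagrand~\cite{Talagrand80}). Being invariant under finite changes, $\mathcal F$ is thick by the zero-one law. The set $\{\NN\setminus S\mid S\in\mathcal F\}$ is then also thick and $\Sig3$, and it is disjoint from $\mathcal F$. This contradicts Lemma~\ref{lem:envelopes}. Hence $\omega_1^{L[a]}<\omega_1$ for every real $a$, which implies that $\omega_1$ is inaccessible in $L$. Conversely, from an inaccessible cardinal Solovay~\cite{Solovay} obtained a model of ZFC in which all projective sets are measurable. There $\mathrm{FT}_2$ holds by (c).
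\end{proof}

\begin{rem}
For pointclasses that are not closed under complements, the intersection property can be weaker than measurability. Disjoint $\Pii2$ sets are separated by a $\Del2$ set (see \cite[\S\,38]{Kechris}). Hence $\Pii2$ has the intersection property as soon as all $\Del2$ sets are measurable. By Ihoda and Shelah~\cite{IS}, this is consistent with the existence of a non-measurable $\Pii2$ set. Proposition~\ref{prop:UCP} then applies to all $\Pii2$--spaces of finite VC dimension, although their sets of realizable samples need not be measurable.\hfill$\diamond$
\end{rem}

\section{Connections to Model Theory}\label{sec:model}

Let $\R$ be an expansion of the ordered field of real numbers. Definability is understood with parameters. We call a hypothesis space \textbf{definable} if it has the form $\{F_w\mid w\in W\}$ for definable sets $W\subseteq\RR^k$ and $F\subseteq\RR^k\times\X$. As always, its members are required to be Borel sets.

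\begin{thm}\label{thm:structures}
Suppose that $\R$ defines $\mathbb Z$. Then the following are equivalent:
\begin{enumerate}[(1)]
\item Every definable subset of $\RR$ is Lebesgue measurable.
\item Any definable hypothesis space of finite VC dimension is PAC learnable.
\item Any definable hypothesis space of finite VC dimension has the uniform convergence property.
\end{enumerate}
\end{thm}
\begin{proof}
All Borel subsets of all $\RR^k$ are definable in $(\RR,+,\cdot,\mathbb Z)$ (see \cite[Exercise~37.6]{Kechris}). Let $\Gamma(Y)$ consist of the subsets of $Y$ whose image under some, and hence any, Borel injection $Y\to\RR$ is definable in $\R$. This is an admissible pointclass closed under complements, and any definable hypothesis space is a $\Gamma$--space. By Lemma~\ref{lem:selfdual} and Theorem~\ref{thm:main}, (1) implies (2) and (3). If (1) fails, then Lemma~\ref{lem:selfdual} and Theorem~\ref{thm:blocks} provide a set $W\in\Gamma(P)$. After embedding $P$ into $\RR$, we see that the space $\HH_1$ of Theorem~\ref{thm:failure} is definable. It refutes (2) and (3).
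\end{proof}

\begin{rem}\
\begin{enumerate}[(a)]
\item Theorem~\ref{thm:structures} makes precise in which sense a measurability requirement can be minimal. By Proposition~\ref{prop:UCP}, it suffices for the Fundamental Theorem that all sets $R_m(\HH)$ be universally measurable. No assumption on $U$ is needed. If instead some $R_m(\HH)$ is not universally measurable, then $\HH$ itself may still be learnable. However, by Lemma~\ref{lem:selfdual} and Theorem~\ref{thm:structures}, the structure $(\RR,+,\cdot,\mathbb Z,R_m(\HH))$ defines a space of finite VC dimension that is not.
\item If $\R$ is o-minimal, then definable sets are Borel and definable spaces have finite VC dimension (see \cite[Section~4]{KW}). Proposition~\ref{prop:UCP}, applied to the Borel pointclass, shows that these spaces are PAC learnable with respect to all Borel distributions. So the completeness assumption in \cite[Theorem~4.7]{KW} is not needed for such distributions, and \cite[Question~5.2]{KW} has a negative answer. This can also be read off from the classical theory in \cite{Dudley}.\hfill$\diamond$
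\end{enumerate}
\end{rem}

\section{Further Work}\label{sec:further}

Theorem~\ref{thm:LM} determines the consistency strength of the Fundamental Theorem for improper learners. For proper learners, Theorem~\ref{thm:proper} and Remark~\ref{rem:ADR} only place it between an inaccessible cardinal and $\mathrm{ZF+DC+AD}_\RR$.

\begin{frag}
What is the consistency strength of ZF+DC together with the statement that any hypothesis space of finite VC dimension is PAC learnable?
\end{frag}

By Lemma~\ref{lem:selfdual} and Theorem~\ref{thm:projective}, the statement $\mathrm{FT}_n$ follows from the measurability of all $\Sig{n+1}$ sets and implies that of all $\Del{n+1}$ sets. For $n=1$ we closed this gap with Kond\^o's Theorem, which has no counterpart in ZFC at higher levels.

\begin{frag}
For $n\ge2$, does $\mathrm{FT}_n$ imply that all $\Sig{n+1}$ sets are Lebesgue measurable?
\end{frag}

\begin{thebibliography}{99}
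\addcontentsline{toc}{section}{References}

\bibitem{CFR} \textsc{M.~J.~de Arruda Campos, G.~Fernandes} and \textsc{V.~de Oliveira Rodrigues}, `A Borel Concept Class of VC Dimension One with a Non-PAC Consistent Learner in ZFC', Preprint, 2026, arXiv:2608.30246.

\bibitem{Blumer} \textsc{A.~Blumer, A.~Ehrenfeucht, D.~Haussler} and \textsc{M.~K.~Warmuth}, `Learnability and the Vapnik--Chervonenkis Dimension', \textsl{J.\ Assoc.\ Comput.\ Mach.} \textbf{36} (1989) 929--965.

\bibitem{Dudley} \textsc{R.~M.~Dudley}, `A Course on Empirical Processes', \textsl{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XII -- 1982}, Lect.\ Notes Math.\ 1097 (Springer, Berlin, 1984) 1--142.

\bibitem{DD} \textsc{M.~Durst} and \textsc{R.~M.~Dudley}, `Empirical Processes, Vapnik--Chervonenkis Classes and Poisson Processes', \textsl{Probab.\ Math.\ Statist.} \textbf{1} (1980) 109--115.

\bibitem{Gupta} \textsc{D.~Gupta}, `Null Measurability at the Symmetrization Interface in VC Learning', Preprint, 2026, arXiv:2604.25028.

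\bibitem{HKLW} \textsc{D.~Haussler, M.~Kearns, N.~Littlestone} and \textsc{M.~K.~Warmuth}, `Equivalence of Models for Polynomial Learnability', \textsl{Inf.\ Comput.} \textbf{95} (1991) 129--161.

\bibitem{HLW} \textsc{D.~Haussler, N.~Littlestone} and \textsc{M.~K.~Warmuth}, `Predicting $\{0,1\}$-Functions on Randomly Drawn Points', \textsl{Inf.\ Comput.} \textbf{115} (1994) 248--292.

\bibitem{IS} \textsc{J.~I.~Ihoda} and \textsc{S.~Shelah}, `$\Delta^1_2$-Sets of Reals', \textsl{Ann.\ Pure Appl.\ Logic} \textbf{42} (1989) 207--223.

\bibitem{Jech} \textsc{T.~Jech}, \textsl{Set Theory}, 3rd edn.\ (Springer, Berlin, 2003).

\bibitem{Kechris} \textsc{A.~S.~Kechris}, \textsl{Classical Descriptive Set Theory}, Grad.\ Texts Math.\ 156 (Springer, New York, 1995).

\bibitem{KW} \textsc{L.~S.~Krapp} and \textsc{L.~Wirth}, `Measurability in the Fundamental Theorem of Statistical Learning', Preprint, 2024, arXiv:2410.10243.

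\bibitem{MS} \textsc{J.~Mycielski} and \textsc{S.~\'Swierczkowski}, `On the Lebesgue Measurability and the Axiom of Determinateness', \textsl{Fund.\ Math.} \textbf{54} (1964) 67--71.

\bibitem{Pestov} \textsc{V.~Pestov}, `PAC Learnability versus VC Dimension: A Footnote to a Basic Result of Statistical Learning', \textsl{Proc.\ IJCNN 2011} (IEEE, 2011) 1141--1145.

\bibitem{Pollard} \textsc{D.~Pollard}, \textsl{Convergence of Stochastic Processes} (Springer, New York, 1984).

\bibitem{Raisonnier} \textsc{J.~Raisonnier}, `A Mathematical Proof of S.~Shelah's Theorem on the Measure Problem and Related Results', \textsl{Israel J.\ Math.} \textbf{48} (1984) 48--56.

\bibitem{Sauer} \textsc{N.~Sauer}, `On the Density of Families of Sets', \textsl{J.\ Comb.\ Theory, Ser.~A} \textbf{13} (1972) 145--147.

\bibitem{Shelah} \textsc{S.~Shelah}, `Can You Take Solovay's Inaccessible Away?', \textsl{Israel J.\ Math.} \textbf{48} (1984) 1--47.

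\bibitem{Sierpinski} \textsc{W.~Sierpi\'nski}, `Sur un probl\`eme concernant les ensembles mesurables superficiellement', \textsl{Fund.\ Math.} \textbf{1} (1920) 112--115.

\bibitem{Solovay} \textsc{R.~M.~Solovay}, `A Model of Set-Theory in Which Every Set of Reals Is Lebesgue Measurable', \textsl{Ann.\ of Math.} \textbf{92} (1970) 1--56.

\bibitem{Talagrand80} \textsc{M.~Talagrand}, `Compacts de fonctions mesurables et filtres non mesurables', \textsl{Studia Math.} \textbf{67} (1980) 13--43.

\bibitem{Talagrand87} \textsc{M.~Talagrand}, `The Glivenko--Cantelli Problem', \textsl{Ann.\ Probab.} \textbf{15} (1987) 837--870.

\bibitem{Valiant} \textsc{L.~G.~Valiant}, `A Theory of the Learnable', \textsl{Commun.\ ACM} \textbf{27} (1984) 1134--1142.

\bibitem{VC} \textsc{V.~N.~Vapnik} and \textsc{A.~Ya.~Chervonenkis}, `On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities', \textsl{Theory Probab.\ Appl.} \textbf{16} (1971) 264--280.

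\end{thebibliography}

\appendix

\section{Appendix: Learning without Choice}\label{sec:appendix}

We return to ZF+DC. By Theorem~\ref{thm:proper}, we cannot expect to select members of $\HH$, but we can always select among their finitely many restrictions to a finite set. The following learner does so. It combines the leave-one-out idea of Haussler, Littlestone and Warmuth~\cite{HLW} with the usual amplification of confidence (see \cite{HKLW}).

\begin{prop}\label{prop:improper}
Assume that every set of reals is Lebesgue measurable. Then any hypothesis space $\HH$ of finite VC dimension is improperly PAC learnable.
\end{prop}
\begin{proof}
By Lemma~\ref{lem:selfdual}, all sets and real-valued functions below are measurable for the completions of all measures involved. Let $d=\vc(\HH)$.

Let $\ul z\in\Z^n$, and let $S\subseteq\X$ be a finite set containing the instances of $\ul z$. Among the restrictions of members of $\HH$ to $S$ that have least sample error on $\ul z$, let $\tau_{\ul z,S}\colon S\to\{0,1\}$ be the lexicographically first, where $S$ carries the order of the reals. Given also $\ul z'\in\Z^n$, define $g_{\ul z,\ul z'}\colon\X\to\{0,1\}$ by
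\[
g_{\ul z,\ul z'}(x)=\tau_{\ul z,S(x)}(x),
\]
where $S(x)$ consists of $x$ and the instances of $z_1,\dots,z_n,z'_1,\dots,z'_{n-1}$.

Let $(\ul z,\ul z')$ have law $\DD^{2n}$. Write $g=g_{\ul z,\ul z'}$ and $\tau=\tau_{\ul z,S}$, where $S$ is the set of all instances of $\ul z$ and $\ul z'$. Since $g$ does not depend on $z'_n$, and $g$ agrees with $\tau$ at the instance of $z'_n$, Fubini's Theorem gives $\EE[\er_\DD(g)]=\EE[\ell(\tau,z'_n)]$. Permuting the entries of $\ul z'$ changes neither $\tau$ nor the measure. Hence
\[
\EE[\er_\DD(g)]=\EE[\hat{\er}_{\ul z'}(\tau)]
\le\EE[\hat{\er}_{\ul z}(\tau)]+\EE[V]\le\opt_\DD(\HH)+\EE[V].
\]
The first inequality holds because $\tau$ is the restriction of a member of $\HH$. The second holds because $\hat{\er}_{\ul z}(\tau)\le\hat{\er}_{\ul z}(h)$ for each $h\in\HH$.

Fix $\varepsilon\in(0,1)$. By Lemma~\ref{lem:V}, for all sufficiently large $n$ and all $\DD$,
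\[
\EE[V]\le\frac\varepsilon8+2(2n+1)^d\exp(-n\varepsilon^2/128)\le\frac\varepsilon4.
\]
By Markov's Inequality, the event $\er_\DD(g)>\opt_\DD(\HH)+\varepsilon/2$ then has probability at most
\[
\frac{\opt_\DD(\HH)+\varepsilon/4}{\opt_\DD(\HH)+\varepsilon/2}\le1-\frac\varepsilon6.
\]

We now define $\A$. On samples of size $m<3$, it returns $\emptyset$. For $m\ge3$, let $n=\lfloor\sqrt{m/3}\rfloor$. Use $n$ disjoint groups of $2n$ examples to form $g_1,\dots,g_n$ as above, and return the first $g_j$ with least sample error on $n$ further examples. For large $m$, with probability at least $1-(1-\varepsilon/6)^n$, some $g_j$ has true error at most $\opt_\DD(\HH)+\varepsilon/2$. By Hoeffding's Inequality, with probability at least $1-2n\exp(-n\varepsilon^2/8)$, all $n$ sample errors are within $\varepsilon/4$ of the corresponding true errors. If both events occur, then the output has true error at most $\opt_\DD(\HH)+\varepsilon$. Their intersection contains a Borel set of the same measure, and this measure tends to $1$ as $m\to\infty$, uniformly in $\DD$. Thus $\A$ is PAC for $\HH$.
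\end{proof}

\end{document}
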